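\documentclass[11pt, leqno]{article}

\usepackage{amsmath, amsthm, amssymb, fullpage, cite}

\title{\huge Short Proofs for Max-Weight Scheduling in Single-Hop Networks with Heavy-Tailed Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Markakis, Modiano, and Tsitsiklis on single-hop queueing networks with admissible traffic and mutually independent IID arrival processes. The first theorem says that, under Max-Weight scheduling, a flow that conflicts with a flow of infinite variance has infinite expected steady-state delay. We prove it by computing the change of one linear function of the queue lengths over one time slot. This replaces the sample-path, renewal-reward, and fluid arguments of earlier proofs, and gives a lower bound on the tail of the queue length. The second theorem bounds the steady-state $\alpha$-moments of the queue lengths under Max-Weight-$\alpha$, when each flow $f$ has a finite moment of order $\alpha_f+1$. We prove it, with a smaller bound, by a drift computation of a few lines. The first argument also yields the rate-dependent delay instability in their three-queue example.
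\end{abstract}

\section{Introduction}

We revisit the delay analysis of single-hop queueing networks in which some flows are heavy-tailed, in the sense that their arrivals have infinite variance. In such a network only certain sets of queues can be served together. The Max-Weight policy of Tassiulas and Ephremides \cite{TE92} serves a permitted set of largest total length. It stabilizes the network for all admissible rates, but it allows one very long queue to block others.

Markakis, Modiano, and Tsitsiklis \cite{MMT11} proved two general theorems about this effect. Under Max-Weight, a light-tailed flow that cannot be served together with some heavy-tailed flow has infinite expected delay (their Theorem 2, which we call the \textbf{conflict theorem}). Under Max-Weight-$\alpha$, which raises the length of queue $f$ to a power $\alpha_f$, the network is stable and the $\alpha_f$-moments of the queue lengths obey an explicit bound, provided the arrivals have finite moments of order $\alpha_f+1$ (their Theorem 3, the \textbf{moment theorem}). Both are presented as main results in \cite{MMT11}, so we prove both.

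The proofs of the conflict theorem that we know of follow the network for a long time after a large arrival. The one in \cite{MMT11} combines a stopping time, an event on which arrivals stay near their means forever, a truncated renewal-reward argument, and the ``Bernoulli Arrivals See Time Averages'' (BASTA) theorem. The same authors later obtained a more general instability criterion from fluid approximations and renewal theory \cite{MMT18}. Sharifnassab and Tsitsiklis \cite{ST21} characterized a robust form of delay stability through fluid models with jumps. For two parallel queues, Jagannathan \emph{et al.} \cite{JMMT10} found tail asymptotics under regularity assumptions on the arrivals. The moment theorem, which has a precursor for parallel queues in \cite{ESP05}, is proved in \cite{MMT11} by two Taylor expansions and an optimization of the remainder.

The \textbf{main contributions} of this paper, all within the model of \cite{MMT11}, are: i) a proof of the conflict theorem that looks at a single slot in steady state and needs only dominated convergence and Jensen's inequality; ii) a proof, by the same lemma, of the rate-dependent instability in Proposition 1 of \cite{MMT11}; iii) a short proof of the moment theorem, with a bound that is linear in the arrival moments and in the covering number of the schedules. We use no result of \cite{MMT11}. The definition of stability there includes joint convergence of the file delays, whose verification is left to the reader; we supply it in an appendix.

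Several ingredients are borrowed. The condition under which a conflicting queue is denied service comes from \cite{MMT11}. Inserting a truncated linear function into the stationarity equation is classical for the single-server queue. Bertsimas, Gamarnik, and Tsitsiklis \cite{BGT01} used this device to obtain geometric upper and lower tail bounds in networks, and general drift conditions for subexponential lower bounds appear in \cite{BM24}. Our part is a choice of function whose drift can be negative only where its value is at most a multiple of the queue of interest. For the moment theorem we use the partial-sum Lyapunov function of Shneer and Stolyar \cite{SS18}, whose general discrete-time results assume Bernoulli arrivals. We compare its drift with the maximum weight, as is done, e.g., in \cite{STZ10}.

Section 2 fixes the model, and Section 3 explains the ideas on small examples. Sections 4 and 5 treat Max-Weight and Max-Weight-$\alpha$, respectively, and Section 6 comments on the arguments. The appendices contain background on stability and the calculation for the three-queue example.

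\section{Model and Problem Formulation}

There are $F$ flows, each with its own ``First Come, First Served'' queue. At the end of slot $t\in Z_+$, queue $f$ receives $A_f(t)\in Z_+$ packets. The arrival processes are mutually independent and IID over time, with rates $\lambda_f=E[A_f(t)]>0$. We write $A=(A_f)$ for a generic arrival vector and $p_f=P(A_f>0)$. A nonempty batch is a \textbf{file}. The delay $D_f(k)$ of the $k$th file to arrive at queue $f$ counts the slots after its arrival, up to and including the one in which its last packet is served.

A collection $\mathcal S$ of subsets of $\{1,\ldots,F\}$, identified with their indicator vectors, lists the \textbf{feasible schedules}. In each slot one schedule is chosen, and each nonempty queue in it loses one packet. If $S(t)\in\{0,1\}^F$ is the vector of packets actually removed, the queue lengths satisfy
\[
Q(t+1)=Q(t)-S(t)+A(t),\qquad Q(0)\in Z_+^F .
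\]
Given $\alpha_1,\ldots,\alpha_F>0$, the \textbf{Max-Weight-$\alpha$} policy chooses $s\in\mathcal S$ to maximize $\sum_f s_fQ_f^{\alpha_f}(t)$, breaking ties uniformly at random. \textbf{Max-Weight} is the case where every $\alpha_f$ equals one. Under these policies $Q(t)$ is a Markov chain, and we denote the drift of a function $V$ by
\[
\Delta V(q)=E[V(Q(t+1))-V(Q(t))\mid Q(t)=q].
\]

\medskip\par\textbf{Definition 1: (Heavy Tails and Conflict)} Flow $f$ is heavy-tailed if $E[A_f^2]=\infty$; otherwise it is light-tailed. Two flows conflict if no feasible schedule contains both.

\medskip\par\textbf{Definition 2: (Traffic Intensity and Covering Number)} The intensity $\rho$ is the infimum of $\sum_{s\in\mathcal S}\zeta_s$ over all $\zeta\ge0$ with $\lambda\le\sum_s\zeta_s s$. The covering number $k^*$ is the least number of feasible schedules whose union contains every flow.

\medskip\par\textbf{The traffic is always assumed admissible, that is, $\rho<1$.} Then every flow belongs to some schedule, and $0<p_f\le\lambda_f<1$. Hence a nonempty network always serves a packet, and $P(A=0)>0$. It follows that the empty state can be reached from every state and has a self-loop. Definition 2 also gives, for the maximum weight $w(q)=\max_{s\in\mathcal S}\sum_f s_fq_f^{\alpha_f}$,
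\begin{equation}\label{eq:w}
\sum_f\lambda_fq_f^{\alpha_f}\le\rho\, w(q),\qquad \sum_f q_f^{\alpha_f}\le k^*w(q).
\end{equation}

\medskip\par\textbf{Definition 3: (Stability and Delay Stability)} The network is stable if the vectors $Q(t)$ and $D(k)=(D_f(k))$ converge in distribution to limits $Q$ and $D$ whose laws do not depend on $Q(0)$. Flow $f$ is delay stable if the network is stable and $E[D_f]<\infty$. In every other case it is delay unstable.

\medskip\par\textbf{Lemma 1:} If the network is stable under Max-Weight-$\alpha$, then the law of $Q$ is stationary, $\pi_0:=P(Q=0)$ is positive, and $E[D_f]\ge p_fE[Q_f]$ for every $f$.

\begin{proof}
A limiting law of a countable Markov chain is stationary, and a stationary law charges any state that is reachable from all states. A file arriving in slot $t$ has delay at least $Q_f(t+1)\ge Q_f(t)$, and the files arriving in the first $K$ slots are among the first $K$ files. Since $A_f(t)$ is independent of $Q(t)$,
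\[
\sum_{k=1}^K P(D_f(k)>j)\ \ge\ p_f\sum_{t=0}^{K-1}P(Q_f(t)>j).
\]
Divide by $K$, let $K\to\infty$, and sum over $j\in Z_+$.
\end{proof}

The next lemma is the Foster-Lyapunov criterion, adapted to Definition 3. The proof of the conflict theorem does not use it.

\medskip\par\textbf{Lemma 2:} Under Max-Weight-$\alpha$, let $V,g:Z_+^F\to[0,\infty)$ satisfy $\Delta V\le b-g$ for a constant $b$. Suppose that for some $\epsilon>0$ we have $g\ge b+\epsilon$ outside a finite set. Then the network is stable and $E[g(Q)]\le b$.

\begin{proof}
See Appendix 1.1.
\end{proof}

\section{Overview of Main Results}

Consider first a single queue that is served whenever it is nonempty. In steady state, the excess $(Q-x)^+$ over a level $x\ge0$ has zero mean change per slot. It falls by at most one, and only when $Q>x$. It rises by $(A-x)^+$ when the queue is empty. So $P(Q>x)\ge\pi_0E[(A-x)^+]$, and integration over $x$ gives $E[Q]\ge\pi_0E[A^2]/2$.

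Now take two queues that share a server under Max-Weight, with flow 1 heavy-tailed. We apply the same reasoning to
\[
U(q)=(q_1-q_2)+Cq_2 .
\]
Where $U(q)>Cq_2$, queue 2 is the shorter one and is not served. If $C$ is large, its arrivals then outweigh the decrease of $q_1-q_2$, and $U$ drifts upward. Hence $(U-x)^+$ can drift downward only where $x<U\le Cq_2$. The upward jumps of $U$ caused by flow 1 must be balanced on this set, so queue 2 inherits the lower bound above, up to constants. Theorem 1 is this argument, with $q_1-q_2$ replaced by the heavy queue minus all the others.

For Max-Weight-$\alpha$, we charge $j^{\alpha_f}$ for the $j$th packet in queue $f$. Service then lowers the total charge by exactly the maximum weight, and only the arrivals need to be estimated. This leads to Theorem 2.

\section{Max-Weight Scheduling}

By Definition 3, we may assume that the network is stable when proving delay instability. The following known fact (see \cite{TE92} and Lemma 2 of \cite{MMT11}) shows that this case always occurs.

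\medskip\par\textbf{Lemma 3: (Stability under Max-Weight)} The network of Section 2 is stable under Max-Weight.

\begin{proof}
See Appendix 1.2.
\end{proof}

Both instability results of this section come from the next inequality.

\medskip\par\textbf{Lemma 4: (One-Slot Tail Bound)} Let the network be stable under Max-Weight, and let $U:\Re^F\to\Re$ be Lipschitz, with $U(0)=0$. Suppose that for some flow $l$ and constants $b,C>0$,
\begin{equation}\label{eq:drift}
\Delta U(q)\ \ge\ -b\cdot 1_{\{U(q)\le Cq_l\}},\qquad\forall q\in Z_+^F .
\end{equation}
Then
\[
b\,P(CQ_l>x)\ \ge\ \pi_0\,E[(U(A)-x)^+],\qquad\forall x\ge0 .
\]

\begin{proof}
Let $Q$ and $Q'=Q-S+A$ be consecutive states of the stationary chain. Put $X=U(Q)$, $X'=U(Q')$, and $\phi(y)=(y-x)^+$. The variable $\min\{\phi(X'),M\}-\min\{\phi(X),M\}$ has mean zero and is dominated by $|X'-X|$, which is integrable. Letting $M\to\infty$ gives $E[\phi(X')-\phi(X)]=0$. On the other hand,
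\[
\phi(X')-\phi(X)\ \ge\ (X'-X)\cdot 1_{\{X>x\}}+\phi(U(A))\cdot 1_{\{Q=0\}} .
\]
Indeed, the two events are disjoint; on the first $\phi(X)=X-x$, and off it $\phi(X)=0$. Taking expectations and using (\ref{eq:drift}),
\[
0\ \ge\ -b\,P(x<X\le CQ_l)+\pi_0\,E[\phi(U(A))],
\]
which implies the claim.
\end{proof}

\subsection{Conflicting with Heavy-Tailed Flows}

The following result contains Theorem 2 of \cite{MMT11}.

\medskip\par\textbf{Theorem 1: (Conflict Theorem)} In the network of Section 2 under Max-Weight, let flow $l$ conflict with flow $h$. If $h$ is heavy-tailed, then $l$ is delay unstable. Moreover, whatever the tails of the flows, the steady-state queue length satisfies, with $C=F/\lambda_l$,
\begin{equation}\label{eq:tail}
P(CQ_l>x)\ \ge\ \frac{\pi_0}{C}\,E[(A_h-x)^+]\quad\forall x\ge0,
\qquad\qquad
E[Q_l]\ \ge\ \frac{\pi_0}{2C^2}\,E[A_h^2].
\end{equation}

\begin{proof}
Consider the linear function
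\[
U(q)=q_h-\sum_{f\ne h}q_f+Cq_l .
\]
Since all rates are below one and $C\lambda_l=F$, we have $U(\lambda)\ge1$. Also $U(S(t))\le1+CS_l(t)$. Therefore
\[
\Delta U(q)\ \ge\ -C\cdot P(S_l(t)=1\mid Q(t)=q).
\]
If $U(q)>Cq_l$, then $q_h>\sum_{f\ne h}q_f$. Every schedule of maximum weight then contains $h$, and so omits $l$. Thus (\ref{eq:drift}) holds with $b=C$.

By independence, $E[U(A)\mid A_h]=A_h-\sum_{f\ne h}\lambda_f+F\ge A_h$. Jensen's inequality gives $E[(U(A)-x)^+]\ge E[(A_h-x)^+]$, and Lemma 4 yields the first bound in (\ref{eq:tail}). Integration over $x\ge0$ yields the second. If $E[A_h^2]=\infty$, then $E[D_l]=\infty$ by Lemma 1.
\end{proof}

\subsection{Concurring with Heavy-Tailed Flows}

Lemma 4 can also detect instability in the absence of a conflict. The next result is Proposition 1 of \cite{MMT11}.

\medskip\par\textbf{Proposition 1:} Consider three flows with admissible rates and feasible schedules $\{1,2\}$ and $\{3\}$, under Max-Weight. If flow 1 is heavy-tailed and $\lambda_2>(1+\lambda_1-\lambda_3)/2$, then flow 2 is delay unstable.

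\begin{proof}
(Sketch) While queue 1 is nonempty, either schedule lowers $2q_2+q_3-q_1$ by at most one. The hypothesis says that arrivals raise this quantity by more than one on average. We apply Lemma 4 to the maximum of two linear functions, one built from this quantity and one that registers the large arrivals to queue 1. The complete calculation is in Appendix 2.
\end{proof}

\section{Max-Weight-$\alpha$ Scheduling}

\subsection{The Moment Bound}

\par\textbf{Theorem 2: (Moment Theorem)} In the network of Section 2 under Max-Weight-$\alpha$, suppose that $m_f=E[A_f^{\alpha_f+1}]<\infty$ for all $f$. Put $\delta=(1-\rho)/2$ and $c_f=(\alpha_f/\delta)^{(\alpha_f-1)^+}$. Then the network is stable, and
\begin{equation}\label{eq:moment}
\sum_{f=1}^F E[Q_f^{\alpha_f}]\ \le\ \frac{k^*}{\delta}\sum_{f=1}^F c_fm_f .
\end{equation}

\begin{proof}
For all $y,a\ge0$,
\begin{equation}\label{eq:power}
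(y+a)^{\alpha_f}\ \le\ \frac{y^{\alpha_f}}{1-\delta}+c_f\,a^{\alpha_f}.
\end{equation}
For $\alpha_f\le1$ this follows from subadditivity. For $\alpha_f>1$, take $\theta=\delta/\alpha_f$. Convexity bounds the left side by $(1-\theta)^{1-\alpha_f}y^{\alpha_f}+\theta^{1-\alpha_f}a^{\alpha_f}$, and $(1-\theta)^{\alpha_f-1}\ge(1-\theta)^{\alpha_f}\ge1-\delta$.

Let $V(q)=\sum_f\sum_{j=1}^{q_f}j^{\alpha_f}$. In state $q$, service lowers $V$ by exactly $w(q)$. The arrivals then raise it by at most $\sum_fA_f(q_f+A_f)^{\alpha_f}$. By (\ref{eq:power}), (\ref{eq:w}), and $\rho=1-2\delta\le(1-\delta)^2$,
\[
\Delta V(q)\ \le\ -w(q)+\frac{\rho}{1-\delta}\,w(q)+\sum_fc_fm_f\ \le\ -\frac{\delta}{k^*}\sum_fq_f^{\alpha_f}+\sum_fc_fm_f .
\]
Lemma 2 now gives stability and (\ref{eq:moment}).
\end{proof}

\subsection{Comparison with the Original Bound}

Under the same hypotheses, Theorem 3 of \cite{MMT11} asserts stability and $\sum_fE[Q_f^{\alpha_f}]\le\sum_fH_f$, where
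\[
H_f=\begin{cases}(k^*/\delta)(m_f+1), & \alpha_f\le1,\\[2pt]
(k^*K_f/\delta)^{\alpha_f}+k^*K_f/\delta, & \alpha_f>1,\end{cases}
\qquad K_f=2^{\alpha_f-1}\alpha_f(m_f+1).
\]
Our bound implies this one term by term. For $\alpha_f\le1$, the $f$th term on the right of (\ref{eq:moment}) is $k^*m_f/\delta\le H_f$. For $\alpha_f>1$, it is
\[
\frac{k^*\alpha_f^{\alpha_f-1}m_f}{\delta^{\alpha_f}}\ \le\ \Big(\frac{k^*\alpha_f(m_f+1)}{\delta}\Big)^{\alpha_f}\ \le\ H_f .
\]

\section{Discussion}

In the renewal approach to the conflict theorem, the second moment of $A_h$ arises as an area: a file of size $B$ keeps queue $l$ at height of order $B$ for a time of order $B$. One therefore has to control the network throughout that time. Here it arises from the identity $\int_0^\infty(B-x)^+dx=B^2/2$, and no trajectory is examined. The whole proof consists of Lemma 1, Lemma 4, and the computation in Theorem 1.

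The bounds in (\ref{eq:tail}) count only arrivals to an empty network, which accounts for the factor $\pi_0$. We do not claim that their constants are sharp. For the same reason, Lemma 4 is suited to instability caused by one large file. It does not replace the general criteria of \cite{MMT18,ST21}, and we have not treated the scenarios of \cite{ST21} in which several large files must cooperate.

\section*{Appendix 1 - Background Material}

\subsection*{1.1 \ \ Proof of Lemma 2}

We use two textbook results.

\medskip\par\textbf{Foster-Lyapunov criterion} \cite[Chapters 11, 13, and 14]{MT93}. Suppose that a countable Markov chain has a state with a self-loop that is reachable from all states, and that $V,g,b$ are as in Lemma 2. Then this state is hit almost surely from every initial state, and its mean return time is finite. The chain converges in distribution to its unique stationary law, under which $g$ has mean at most $b$.

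\medskip\par\textbf{Convergence of regenerative sequences} \cite[Chapter VI]{A03}. Suppose that a random sequence with countably many values consists of an almost surely finite initial block, followed by IID blocks that are independent of it. If the block length has finite mean and span one, then the sequence converges in distribution, and the limit depends only on the law of the IID blocks.

\medskip\par The first result, applied to the empty state, proves everything in Lemma 2 except the convergence of $D(k)$.

\emph{Convergence of each coordinate.} The visits to the empty state divide time into an initial segment and IID cycles of finite mean length. Each file leaves in the cycle in which it arrives. Let $\tau_f(k)$ be the arrival slot of the $k$th file of flow $f$, and let $\sigma_f(k)=\min\{t>\tau_f(k):Q(t)=0\}$. Group the pairs $(D_f(k),\sigma_f(k)-\tau_f(k))$ by cycle, ignoring cycles with no file of flow $f$. This gives IID blocks. A block is no longer than its cycle, so its mean length is finite, and it has length one with positive probability. By the second result, the pairs converge in distribution to a limit that does not depend on $Q(0)$. In particular, $D_f(k)$ has a limit $D_f$, and $\sigma_f(k)-\tau_f(k)$ is tight.

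\emph{Joint convergence.} We show that the coordinates are asymptotically independent. Write each indicator $1_{\{D_f(k)=d_f\}}$ as $P(D_f=d_f)+\psi_f(D_f(k))$, so that $|\psi_f|\le1$ and $E[\psi_f(D_f)]=0$. After expanding the product, it suffices to prove that
\[
E[\Psi_k]\to0,\qquad\text{where }\ \Psi_k=\prod_{f\in I}\psi_f(D_f(k)),
\]
for every set $I$ of at least two flows. By the previous step,
\[
\epsilon_M:=\max_{i\in I}\ \sup_{j>M}\big|E[\psi_i(D_i(j))\mid Q(0)=0]\big|\ \to\ 0\qquad\text{as }M\to\infty .
\]
Fix $M$. For $k>M$ and $i\in I$, let $T_i=\max_{f\in I\setminus\{i\}}\sigma_f(k)$ and $G_i=\{\tau_i(k-M)\ge T_i\}$. The network is empty at the stopping time $T_i$. The history before $T_i$ determines $G_i$ and all factors of $\Psi_k$ with $f\ne i$. On $G_i$, the $k$th file of flow $i$ is the $j$th to arrive from $T_i$ on, for some $j>M$ determined by that history. The strong Markov property gives $|E[\Psi_k1_{G_i}]|\le\epsilon_M$.

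The events $G_i$ are disjoint, because on $G_i$ the time $\tau_i(k)$ exceeds all other $\tau_f(k)$, $f\in I$. Their union has probability tending to one. Indeed, $\sigma_f(k)-\tau_f(k)$ and $\tau_i(k)-\tau_i(k-M)$ are tight, whereas $|\tau_i(k)-\tau_f(k)|\to\infty$ in probability for $f\ne i$. The last fact follows from the central limit theorem, since $\tau_i(k)-\tau_f(k)$ is a sum of $k$ IID differences of independent, nondegenerate geometric variables. Hence $\limsup_k|E[\Psi_k]|\le F\epsilon_M$, and we let $M\to\infty$. \qed

\subsection*{1.2 \ \ Proof of Lemma 3}

We use the Euclidean norm $V(q)=\|q\|$, as \cite{STZ10} does for Bernoulli arrivals. The increment $\xi=A-S$ satisfies $\|\xi\|\le R:=\|A\|+\sqrt F$, and $E[R]<\infty$. For $q\ne0$, the triangle inequality and the concavity of the square root give
\[
\|q+\xi\|-\|q\|\ \le\ \frac{q\cdot\xi}{\|q\|}+\min\Big\{2R,\ \frac{R^2}{2\|q\|}\Big\}.
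\]
By (\ref{eq:w}), the first term has mean at most $-(1-\rho)w(q)/\|q\|\le-(1-\rho)/k^*$. By dominated convergence, the mean of the second tends to zero as $\|q\|\to\infty$. So Lemma 2 applies with $b=E[R]$ and $g=b-\Delta V\ge0$. \qed

\section*{Appendix 2 - Proof of Proposition 1}

Let $L(q)=2q_2+q_3-q_1$. This linear form also occurs in the Lyapunov function that \cite{MMT12} uses on the other side of the threshold. By hypothesis, $\eta:=L(\lambda)-1>0$. Define
\[
U_1(q)=\frac{\lambda_3q_1+q_3}{2},\qquad U_2(q)=q_3+\frac{L(q)}{\eta},\qquad U=\max\{U_1,U_2\},\qquad C=1+\frac3\eta .
\]
Since $U$ is Lipschitz, $\Delta U\ge-b$ for some $b>0$. To verify (\ref{eq:drift}) with $l=2$, fix $q$ with $U(q)>Cq_2$, so that $q\ne0$, and condition on the schedule chosen. It is enough to find $i$ with $U_i(q)=U(q)$ and $U_i(\lambda-S)\ge0$, because then the mean of $U(q+A-S)$ is at least $U_i(q)+U_i(\lambda-S)\ge U(q)$.

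\medskip\par i) Schedule $\{3\}$ is chosen. Then $q_3\ge q_1+q_2$ and $S=(0,0,1)$. Hence $L(q)\ge0$ and $U_1(q)\le q_3\le U_2(q)$. Moreover, $U_2(\lambda-S)=(\lambda_3-1)+1\ge0$.

\medskip\par ii) Schedule $\{1,2\}$ is chosen. Then $q_3\le q_1+q_2$ and $S_3=0$. If $q_1$ were zero, we would have $q_3\le q_2$ and so $U(q)\le Cq_2$. Thus $S_1=1$ and $L(S)\le1$. Consequently $U_1(\lambda-S)=\lambda_1\lambda_3/2\ge0$ and $U_2(\lambda-S)\ge\lambda_3+1\ge0$.

\medskip\par Since $U(A)\ge\lambda_3A_1/2$, integrating the bound of Lemma 4 gives
\[
bC\,E[Q_2]\ \ge\ \frac{\pi_0\lambda_3^2}{8}\,E[A_1^2]=\infty .
\]
By Lemma 1, flow 2 is delay unstable. \qed

\end{document}
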